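# Preconditioning with weight decay turns deep diagonal networks into a tuning-free Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the solution that AdamW finds when it trains a deep diagonal network on noisy data, with far more parameters than samples. For ±1 features and equal momentum parameters, AdamW converges from every initial point to the unique minimizer of an explicit convex function. At logarithmic depth this minimizer recovers an $s$-sparse signal at the minimax rate $\sqrt{s\log d/n}$. One value of the weight decay serves all sparsities and noise levels, and the noise needs only a first moment. For general bounded features we prove that the averaged dynamics converge to a self-normalized Lasso with the same error rate, and that the algorithm follows them. In contrast, for every coefficient, standard regularization and scaled weight decay either trap a small initialization at zero or target a solution that fits the noise.

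**Keywords:** AdamW, Weight Decay, Preconditioning, Diagonal Networks, Sparse Recovery, Square-Root Lasso

## 1 Introduction

Training a model means minimizing an empirical loss $f(w)$. With more parameters than samples this problem is ill-posed, and the classical remedy is to solve

$$\min_w F_\mu(w):=f(w)+\tfrac\mu2\|w\|_2^2. \tag{1}$$

Methods such as Adam [2] divide the stochastic gradient $g_t$ by a diagonal preconditioner $D_t$. Kreinin et al. [1] compare three ways of regularizing them. Standard regularization and scaled weight decay take the step

$$w_{t+1}=w_t-\eta D_t^{-1}(g_t+\mu w_t), \tag{2}$$

and differ in whether $\mu w_t$ is used to compute $D_t$. Weight decay, as in AdamW [3], takes the step

$$w_{t+1}=w_t-\eta D_t^{-1}g_t-\eta\lambda w_t. \tag{3}$$

It is observed in [1] that (3) is a descent step for an objective whose regularizer is rescaled by $D_t$. In the experiments of [1], this method has the worst training loss and the best test accuracy. However, the rescaled objective changes at every step, so it neither identifies the limit nor explains its quality. *Which estimator does weight decay compute on a deep model, and why should it generalize better than the solutions of (1)?*

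We answer these questions for diagonal networks, a standard model for the effect of depth.

### 1.1 Related works

Xie and Li [5] show that if full-batch AdamW converges, its limit is a KKT point of an $\ell_\infty$-constrained problem. Li, Dong and Lin [6] prove stationarity rates when the decay vanishes with the horizon. For fixed small decay, Wang and Ning [7] prove convergence of continuous-time AdamW on coercive losses whose critical points are isolated and have Hessian nullity at most one. They also exhibit non-convergence at nullity two. In our setting the nullity at a minimizer of the loss is at least $d-n$. Scaled weight decay is analyzed in [4].

Baek, Song and Yun [8] study cyclic per-sample Adam for linear classification without decay. They observe that features of equal magnitude give all coordinates the same second moment, and they derive the averaged direction for $\beta_2\to1$. We use both ideas.

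Gradient descent on diagonal networks favors sparse solutions [9]. It attains minimax rates with a small initialization and early stopping [10]. At depth $L>2$, problem (1) amounts to a non-convex $\ell_{2/L}$ penalty [11].

The closest works are by Jacobs, Zhou and Burkholz [12] and Jacobs and Burkholz [13]. They represent sign-type flows on these networks as mirror flows. They show that decoupled decay balances the layers, and they find a convex potential whose exponent decreases to one with depth. This geometry is therefore known for continuous-time proxies of Adam. What we add is convergence of AdamW itself on a finite noisy sample, the loss that it minimizes, and the statistical optimality of its limit.

The limits we find are relatives of the square-root Lasso [14] and of the Lasso with self-normalized penalty weights [15]. Purpose-built estimators already attain such rates without knowledge of the noise level [14–16]. Our point is that AdamW produces one by itself. The proofs use the Bregman argument of mirror descent, the cone argument of [17], and a cross term in the spirit of hypocoercivity [20].

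### 1.2 Contributions

- **A convex objective for AdamW.** For ±1 features, any fixed $\beta_1=\beta_2$ and any diagonal network that is increasing in its weights, AdamW converges from every initial point to the minimizer of a strictly convex function (Theorem 1).
- **Optimal recovery with a universal weight decay.** At logarithmic depth, $\lambda\asymp\sqrt{\log d/n}$ gives the minimax rate from $n\gtrsim s\log d$ samples, even under noise of infinite variance (Theorem 2).
- **General features.** Here the preconditioner varies across coordinates and along the trajectory, and we know of no objective that the dynamics descend. We still prove convergence, with an explicit rate for the averaged flow, and the same error bound (Theorem 3).
- **Comparison with the other two methods.** For every $\mu$, either step (2) is trapped near zero or the solution of (1) fits the noise (Theorem 4).

## 2 Main part

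### 2.1 Weight decay on diagonal networks

Let $X\in\mathbb R^{n\times d}$ have rows $x_k$, and let $y\in\mathbb R^n$. Sample indices are read modulo $n$. Write

$$\|a\|_n=\|a\|_2/\sqrt n,\qquad e(\theta)=X\theta-y,\qquad \ell(\theta)=\tfrac12\|e(\theta)\|_n^2.$$

A diagonal network computes each coefficient from its own weights: $\theta_i=N(w_i)$ with $w_i\in\mathbb R^M$. The loss is $f(w)=\ell(\theta(w))$.

**Assumption 1.** *(Network) The partial derivatives of $N$ are positive and locally Lipschitz. The function $\psi(z)=N(z,\dots,z)$ maps $\mathbb R$ onto $\mathbb R$, and $\psi(0)=0$.*

Our main example is the network of depth $L\ge3$ with tied weights and an arbitrarily weak skip connection:

$$\psi(z)=\operatorname{sign}(z)|z|^L+\gamma z,\qquad 0<\gamma\le2^{-L}. \tag{4}$$

For odd $L$, the untied network $\prod_l w_l+\frac\gamma L\sum_l w_l$ has the same AdamW trajectory whenever its layers start equal, for instance at zero. For $L=2M$, the untied network $\prod_l(w_l)_+^2-\prod_l(-w_l)_+^2+\frac\gamma M\sum_lw_l$ satisfies Assumption 1 with the same $\psi$.

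**Algorithm 1** AdamW with cyclic passes over the data

> **Require:** $w_1$, $\beta_1$, $\beta_2$, $\lambda$, $(\eta_t)$, and $m_0=v_0=0$
> **for** $t=1,2,\dots$ **do**
> &emsp; $g_t=\nabla_w\,\tfrac12(\langle x_t,\theta(w)\rangle-y_t)^2$ at $w=w_t$
> &emsp; $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$
> &emsp; $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$
> &emsp; $w_{t+1}=w_t-\eta_tU_t-\eta_t\lambda w_t$, where $U_t=m_t/\sqrt{v_t}$
> **end for**

Operations are coordinatewise, $0/0=0$, and $\theta_t=\theta(w_t)$. As in [5, 8], we omit the stabilizing constant and the bias correction.

Throughout, $\varepsilon:=d\,2^{1-L}$. This quantity is polynomially small once $L$ is a large multiple of $\log d$.

**Lemma 1.** *(Shape of the network) Let $\psi$ be given by (4), and let $\theta=\psi(z)\in\mathbb R$.*

*(a) If $|z|\le\frac12$, then $|\theta|\le\varepsilon/d$. If $|\theta|\le2^L$, then $|z|\le2$.*

*(b) We have $\psi'(z)\le2L(|\theta|+\varepsilon/d)$. If $\frac12\le|z|\le2$, then $|\theta|\le4\psi'(z)/L$.*

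*(c) We have $z\theta\ge\frac12(|\theta|-\varepsilon/d)$. If $|\theta'|\le2^L$, then $z(\theta-\theta')\ge-2|\theta-\theta'|$.*

### 2.2 Convergence to the solution of a convex problem

**Assumption 2.** *(Sign features) All $x_{ki}\in\{-1,1\}$, and $\beta_1=\beta_2=\beta\in(0,1)$. The steps are $\eta_t=\eta t^{-a}$ with $a\in(0,1)$ and $0<\eta\lambda\le1$.*

Equal momentum parameters are recommended in practice [19]. Put $\alpha_j=(1-\beta)\beta^j$, and for $u,u'\in\mathbb R^n$ define

$$\langle u,u'\rangle_t=\sum_{j\ge0}\alpha_ju_{t-j}u'_{t-j}=\sum_{k=1}^nb_{tk}u_ku'_k,\qquad |u|_t=\langle u,u\rangle_t^{1/2},\qquad J_\beta(u)=\frac1n\sum_{t=1}^n|u|_t.$$

The matrix $(b_{tk})$ is doubly stochastic, and its entries are at most $\frac{1-\beta}{1-\beta^n}\le1-\beta+\frac1n$. Jensen's inequality and the bound $\sum_j\sqrt{\alpha_j}\le2/\sqrt{1-\beta}$ show that the norm $J_\beta$ satisfies

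$$\frac{\|u\|_1}n\le J_\beta(u)\le\min\Big\{\|u\|_n,\ \frac2{\sqrt{1-\beta}}\frac{\|u\|_1}n\Big\}. \tag{5}$$

Call a real sequence $\zeta_t$ *negligible* if $\eta_t\zeta_t\le O(\eta_t^{3/2})+Q_{t-1}-Q_t$ for some $Q_t=O(\sqrt{\eta_t})$. Nonnegative combinations of negligible sequences are negligible, and so is every sequence that is $O(\sqrt{\eta_t})$.

**Lemma 2.** *(Negligible errors) Suppose Assumption 2 holds.*

*(a) If $P_t$ is bounded, then $P_{t-1}-P_t$ and $(P_{t-1}-P_t)/\sqrt{\eta_t}$ are negligible.*

*(b) If $0\le B_{t+1}\le(1-\lambda\eta_t)B_t+\eta_t\zeta_t$ with $\zeta_t$ negligible, then $B_t=O(\sqrt{\eta_t})$.*

Let $\bar e_t=\langle x_t,\theta_t\rangle-y_t$ be the residual seen at step $t$, with $\bar e_t=0$ for $t\le0$. Define

$$\bar v_t=\sum_{j\ge0}\alpha_j\bar e_{t-j}^2,\qquad \bar U_t=\bar v_t^{-1/2}\sum_{j\ge0}\alpha_j\bar e_{t-j}\,x_{t-j}\in\mathbb R^d.$$

**Lemma 3.** *(The preconditioner cancels the network) Under Assumptions 1 and 2, the sequence $|U_{t,i,l}-\bar U_{t,i}|$ is negligible for every coefficient $i$ and every weight $l$.*

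**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\hat\theta$ be the unique minimizer of the strictly convex function*

$$\widetilde F(\theta)=J_\beta(X\theta-y)+\lambda\sum_{i=1}^d\int_0^{\theta_i}\psi^{-1}(\tau)\,d\tau, \tag{6}$$

*and put $\hat w_{i,l}=\psi^{-1}(\hat\theta_i)$. For every $y$ and every initial point, Algorithm 1 satisfies*

$$\|w_t-\hat w\|_2^2=O(\sqrt{\eta_t}).$$

*The implied constant may depend on everything except $t$.*

The factor $\psi'$ from the chain rule cancels between $m_t$ and $\sqrt{v_t}$. Hence the data term is balanced against $\lambda z$, which is increasing in $\theta$. In problem (1) it is balanced against $\mu z/\psi'(z)$, which is not monotone. For the network (4) with $\gamma\to0$, the penalty in (6) is $\lambda\frac L{L+1}\sum_i|\theta_i|^{1+1/L}$.

### 2.3 Quality of the solution

From now on $y=X\theta^*+\xi$, where $\theta^*$ is supported on a set $S$ of size $s\ge1$. Fix a confidence level $\delta\in(0,1)$ and set

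$$\lambda=4\sqrt{2\log(2d/\delta)/n}. \tag{7}$$

**Assumption 3.** *(Random features) The rows of $X$ are independent copies of a vector $x$. For some $K\ge1$, all $i$ and all $u\in\mathbb R^d$,*

$$|x_i|\le K,\qquad \mathbb E e^{\langle x,u\rangle}\le e^{K^2\|u\|_2^2/2},\qquad \mathbb E|x_i\langle x,u\rangle|\ge\|u\|_2/K.$$

The features may be correlated. Except in the proofs of the results of Section 2.2, $c$ and $C$ denote positive constants that depend only on $K$.

**Lemma 4.** *(Design) Suppose Assumption 3 holds. Fix an integer $h\ge1$ and a matrix $A\in\mathbb R^{n\times n}$ with $\|A\|_{\rm op}\le1$. With probability at least $1-2\delta$, for all $u$ and $i$,*

$$\frac1n\sum_k|x_{ki}\langle x_k,u\rangle|\ge\frac{\|u\|_2}K-C\lambda\|u\|_1, \tag{8}$$

$$\|AXu\|_n\le C\Big(\frac{\|A\|_F}{\sqrt n}+\lambda\sqrt h\Big)\Big(\|u\|_2+\frac{\|u\|_1}{\sqrt h}\Big). \tag{9}$$

**Theorem 2.** *Suppose Assumptions 1–3 hold, with $\psi$ given by (4) and $\lambda$ by (7). Let $\xi$ be any vector independent of $X$, and let $\|\theta^*\|_\infty\le2^L$. If $1-\beta\le c$ and $n\ge Cs\log(2d/\delta)$, then with probability at least $1-3\delta$ the limit of AdamW satisfies*

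$$\|\hat\theta-\theta^*\|_2\le C\,J_\beta(\xi)\sqrt{\frac{s\log(2d/\delta)}n}+\varepsilon.$$

For Gaussian noise of variance $\sigma^2$, the minimax rate is $\sigma\sqrt{s\log(d/s)/n}$ [18]. By (5), AdamW attains it for fixed $\delta$ and, say, $s\le d^{0.9}$. It needs no knowledge of $\sigma$ or $s$, no small initialization and no early stopping.

For fixed $\beta$, (5) also bounds the error in terms of the mean absolute noise. So the fact that AdamW does not minimize the squared loss is useful here: it makes the limit robust to heavy tails.

### 2.4 General features

Take the tied network (4), and write $z$ for its weights. As $\eta\to0$ and then $\beta_2\to1$, Algorithm 1 follows the flow

$$\dot z_i=-\frac{\partial_i\ell(\theta)}{D_i(\theta)}-\lambda z_i,\qquad \theta_i=\psi(z_i),\qquad D_i(\theta)=\Big(\frac1n\sum_kx_{ki}^2e_k(\theta)^2\Big)^{1/2}. \tag{10}$$

An equilibrium $\hat\theta$ minimizes $\ell(\theta)+\lambda\sum_iD_i(\hat\theta)\int_0^{\theta_i}\psi^{-1}$. This is the self-consistent form of the rescaled objective of [1].

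The quantity $\sqrt n\,\partial_i\ell/D_i$ is a self-normalized test statistic. By Lemma 1(a), a coefficient $\hat\theta_i$ exceeds $\varepsilon/d$ in size only if its statistic exceeds $\lambda\sqrt n/2$ in size. Thus weight decay acts as a significance threshold, which explains why one value of $\lambda$ suffices.

**Assumption 4.** *(Noise) The pairs $(x_k,\xi_k)$ are independent and identically distributed. Given $x_k$, the noise $\xi_k$ is symmetric and $\mathbb P(|\xi_k|\ge\sigma\mid x_k)\ge1/K$, where $\sigma>0$.*

**Theorem 3.** *Suppose Assumptions 3 and 4 hold, with $\lambda$ given by (7). Put $\Lambda=1+\|\theta^*\|_2/\sigma$. There is $C_0=C_0(K)$ such that, if*

$$L\ge C_0\log\big(dn\Lambda(\sigma+\sigma^{-1})\big),\qquad C_0\lambda sL^3\Lambda\le1, \tag{11}$$

*then the following hold with probability at least $1-5\delta-\mathbb P(\|\xi\|_n>K\sigma)$.*

*(i) The flow (10) has an equilibrium with $\|\hat\theta-\theta^*\|_2\le C\sigma\sqrt{s\log(2d/\delta)/n}$.*

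*(ii) Every solution with $\|z(0)\|_\infty\le\frac14$ exists for all $t\ge0$ and satisfies*

$$\|\theta(t)-\hat\theta\|_1\le CsL^2\sigma\Lambda\,e^{-\lambda t/4}.$$

*(iii) For every such initial point and every $\beta_1\in[0,1)$, Algorithm 1 with constant step $\eta$ satisfies*

$$\lim_{\beta_2\uparrow1}\ \limsup_{\eta\downarrow0}\ \limsup_{t\to\infty}\|\theta_t-\hat\theta\|_2=0.$$

The second condition in (11) reads $n\gtrsim s^2\Lambda^2L^6\log(2d/\delta)$. At logarithmic depth it is polylogarithmic in $d$. The noise may be heteroscedastic, and $\mathbb P(\|\xi\|_n>K\sigma)\to0$ whenever $\mathbb E\xi_k^2<K^2\sigma^2$.

### 2.5 Standard regularization and scaled weight decay

**Theorem 4.** *Consider the tied network (4). Suppose $|x_{ki}|\le K$, $XX^\top\succeq I$ and $\|y\|_2\le2^L$. Put $G=K(\|y\|_\infty+K\varepsilon)$ and $\mu_0=4LG\varepsilon/d$.*

*(i) Let $\mu\ge\mu_0$ and $\|w_1\|_\infty\le\frac12$. For any sample order and any diagonal matrices $D_t\succeq\eta\mu I$, step (2) keeps $\|\theta_t\|_1\le\varepsilon$ forever.*

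*(ii) Let $0<\mu\le\mu_0$. Every global minimizer of (1) has $\|X\theta-y\|_n^2\le16LG\varepsilon$. Consequently $\|X(\theta-\theta^*)\|_n\ge\|\xi\|_n-4\sqrt{LG\varepsilon}$.*

Thus any $\mu$ that prevents the solution of (1) from fitting the noise also prevents learning from a small initialization. The theorem does not exclude that a tuned run stops at a good non-global point.

## 3 Conclusion

On deep diagonal networks, the placement of the regularizer decides which estimator is computed. Inside the preconditioned step, it yields a non-convex problem. Outside, it yields a convex, self-normalized Lasso that is rate-optimal with one universal coefficient.

The results concern diagonal networks with a skip connection, the squared loss and cyclic passes with batch size one. Theorem 3 needs a sample size quadratic in $s$, and it does not quantify the required $\eta$ and $\beta_2$. Removing these restrictions, and treating fully connected layers, remain open.

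## 4 Appendix

### 4.1 Proofs of lemmas

*Proof of Lemma 1.* Part (a) follows from $\psi(\frac12)\le2^{1-L}$ and $\psi(2)\ge2^L$.

For (b), if $|z|\le\frac12$ then $\psi'(z)\le2L\varepsilon/d$. Otherwise use $|z|\psi'(z)\le L|\theta|$. For $\frac12\le|z|\le2$ we have $|\theta|\le2|z|^L\le4|z|^{L-1}\le4\psi'(z)/L$.

The first claim of (c) follows from (a) and $z\theta\ge0$. The second follows from $z(\theta-\theta')\ge\psi^{-1}(\theta')(\theta-\theta')$ and (a). □

*Proof of Lemma 2.* Note that $\eta_{t+1}/\eta_t=1-O(1/t)=1-o(\eta_t)$. For (a), take $Q_t=\eta_{t+1}P_t$ and $Q_t=\sqrt{\eta_{t+1}}P_t$, respectively.

For (b), the sequence $B'_t=B_t+Q_{t-1}$ satisfies $B'_{t+1}\le(1-\lambda\eta_t)B'_t+O(\eta_t^{3/2})$. Induction from a large $t$ gives $B_t'\le C\sqrt{\eta_t}$ for a large $C$. □

*Proof of Lemma 3.* By Cauchy–Schwarz, $\|U_t\|_\infty\le1$ and $\|\bar U_t\|_\infty\le1$. Hence $\|w_t\|_\infty\le\max\{\|w_1\|_\infty,1/\lambda\}$. Since $\eta_{t-j}\le(j+1)\eta_t$ for $j<t$,

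$$\|w_t-w_{t-j}\|_2\le C(j+1)^2\eta_t. \tag{12}$$

Fix $(i,l)$ and drop these indices. Put $p_t=\partial_lN(w_{t,i})\in[1/C,C]$, so that $g_t=p_tx_{ti}\bar e_t$. Define

$$\kappa_t=\frac{v_t}{p_t^2\bar v_t}\in[1/C,C],\qquad \omega_t=\frac{(1-\beta)\bar e_t^2}{\bar v_t}\in[0,1],\qquad q_t=|\kappa_t-1|.$$

If $\bar v_t=0$, all residuals so far vanish, and we set $\kappa_t=\omega_t=1$.

By (12), $\sum_{j<t}\alpha_j(p_{t-j}/p_t-1)^2\le C\eta_t^2$. Cauchy–Schwarz then gives $U_t=(\bar U_t+O(\eta_t))/\sqrt{\kappa_t}$. Therefore

$$|U_t-\bar U_t|\le C\eta_t+CY_t,\qquad Y_t:=q_t|\bar U_t|.$$

The moment recursions give $\kappa_t=(1-\omega_t)\kappa_{t-1}p_{t-1}^2/p_t^2+\omega_t$ and $\bar v_t\ge\beta\bar v_{t-1}$. Hence

$$q_t\le(1-\omega_t)q_{t-1}+C\eta_t,\qquad |\bar U_t|\le\sqrt\beta\,|\bar U_{t-1}|+\sqrt{\omega_t}.$$

It follows that $Y_t\le\sqrt\beta\,Y_{t-1}+q_{t-1}\sqrt{\omega_t}+C\eta_t$. Now use $\sqrt{\omega_t}\le\sqrt{\eta_t}+\omega_t/\sqrt{\eta_t}$ and $\omega_tq_{t-1}\le q_{t-1}-q_t+C\eta_t$ to get

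$$(1-\sqrt\beta)Y_t\le\sqrt\beta\,(Y_{t-1}-Y_t)+\frac{q_{t-1}-q_t}{\sqrt{\eta_t}}+C\sqrt{\eta_t}.$$

The right side is negligible by Lemma 2(a). □

*Proof of Lemma 4.* Fix $i$. Let $Z_i$ be the supremum over $\|u\|_1\le1$ of

$$\mathbb E|x_i\langle x,u\rangle|-\frac1n\sum_k|x_{ki}\langle x_k,u\rangle|.$$

Symmetrization and contraction [22] give $\mathbb EZ_i\le2K^2\sqrt{2\log(2d)/n}$. Changing one row changes $Z_i$ by at most $K^2/n$. The bounded differences inequality and a union bound give $\max_iZ_i\le C\lambda$ with probability at least $1-\delta$. Homogeneity yields (8).

We use the following consequence of [21]. If $\mathbb Ee^{\langle a,\zeta\rangle}\le e^{K^2\|a\|_2^2/2}$ for all $a$, then

$$\mathbb P\big(\|A\zeta\|_2>K(\|A\|_F+\sqrt{2\tau}\,\|A\|_{\rm op})\big)\le e^{-\tau}.$$

For each support of size $\min\{h,d\}$, take a $\frac12$-net of the unit sphere on that support. There are at most $(5d)^h$ points $u$ in all. Apply the bound to each $\zeta=Xu$, with $\tau=h\log(5d)+\log(1/\delta)$.

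With probability at least $1-\delta$, every $h$-sparse unit vector then satisfies $\|AXu\|_n\le C(\|A\|_F/\sqrt n+\lambda\sqrt h)$. Split a general $u$ into blocks of $h$ entries in order of decreasing magnitude. The Euclidean norms of the blocks sum to at most $\|u\|_2+\|u\|_1/\sqrt h$, which gives (9). □

### 4.2 Proofs of theorems

*Proof of Theorem 1.* Since $\psi^{-1}$ is an increasing bijection, $\widetilde F$ is strictly convex and coercive. Put $\hat z=\psi^{-1}(\hat\theta)$ and $\hat e=e(\hat\theta)$. Optimality gives, for all $\theta$,

$$J_\beta(e(\theta))-J_\beta(\hat e)\ge-\lambda\langle\hat z,\theta-\hat\theta\rangle. \tag{13}$$

Let $z_{t,i}=w_{t,i,1}$. By Lemma 3, the sequence $|w_{t,i,l}-z_{t,i}|$ satisfies the recursion in Lemma 2(b). It is therefore $O(\sqrt{\eta_t})$, and so is $\theta_t-\psi(z_t)$.

Define $u_t=\psi(z_t)-\hat\theta$ and

$$B(z)=\sum_i\int_{\hat z_i}^{z_i}(\psi(\tau)-\hat\theta_i)\,d\tau.$$

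The iterates are bounded and $\psi'>0$, so $c\|z_t-\hat z\|_2^2\le B(z_t)\le\langle z_t-\hat z,u_t\rangle$. By Taylor's formula and Lemma 3,

$$B(z_{t+1})\le B(z_t)-\eta_t\langle\bar U_t+\lambda z_t,u_t\rangle+\eta_t\zeta_t, \tag{14}$$

with $\zeta_t$ negligible.

Let $e=e(\psi(z_t))$, so that $Xu_t=e-\hat e$. Consider sequences indexed by $j\ge0$, with the inner product weighted by $\alpha_j$. By (12), the sequences $(\bar e_{t-j})_j$ and $(e_{t-j})_j$ are at distance $O(\sqrt{\eta_t})$.

The quantity $\langle\bar U_t,u_t\rangle$ is the inner product of $(e_{t-j}-\hat e_{t-j})_j$ with the normalization of $(\bar e_{t-j})_j$. Cauchy–Schwarz therefore gives

$$\langle\bar U_t,u_t\rangle\ge|e|_t-|\hat e|_t-O(\sqrt{\eta_t}).$$

This also holds when $\bar v_t=0$.

Write $|e|_t-|\hat e|_t=J_\beta(e)-J_\beta(\hat e)+\chi_t(z_t)$. The functions $\chi_t$ are locally Lipschitz, are $n$-periodic in $t$, and sum to zero over a period. So $P_t=\sum_{k=1}^t\chi_k(z_{t+1})$ is bounded, and $-\chi_t(z_t)=P_{t-1}-P_t+O(\eta_t)$ is negligible.

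Inserting these facts and (13) into (14) gives

$$B(z_{t+1})\le(1-\lambda\eta_t)B(z_t)+\eta_t\zeta'_t,$$

with $\zeta'_t$ negligible. Lemma 2(b) completes the proof. □

*Proof of Theorem 2.* Condition on $\xi$. Define $(Au)_t=\langle\xi,u\rangle_t/|\xi|_t$, with $A=0$ if $\xi=0$. Since $|(Au)_t|\le|u|_t$, we have $\|A\|_{\rm op}\le1$. Also $\|A\|_F^2\le n\max b_{tk}\le n(1-\beta)+1$.

Let $\mathbf 1$ be the all-ones vector, so that $\|A^\top\mathbf 1\|_2\le\sqrt n$. Hoeffding's inequality gives $\|X^\top A^\top\mathbf 1\|_\infty/n\le\lambda/4$ with probability at least $1-\delta$. We work on this event and on that of Lemma 4 with $h=s$.

Put $\Delta=\hat\theta-\theta^*$ and $u=X\Delta$. We may assume $\|\Delta\|_2\ge\varepsilon$. By (13) and Lemma 1(c),

$$J_\beta(\xi-u)-J_\beta(\xi)\le2\lambda\|\Delta_S\|_1-\tfrac\lambda2\|\Delta_{S^c}\|_1+\tfrac\lambda2\varepsilon\le3\lambda\sqrt s\|\Delta\|_2. \tag{15}$$

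Let $a_t=|\xi-u|_t$ and $a'_t=|\xi|_t-(Au)_t$. Then $a_t^2-a_t'^2=|u|_t^2-(Au)_t^2\ge0$. Therefore

$$(|u|_t-|(Au)_t|)^2\le a_t^2-a_t'^2\le2a_t(a_t-a'_t). \tag{16}$$

The average $\Gamma=\frac1n\sum_t(a_t-a'_t)$ equals the left side of (15) plus $\frac1n\mathbf 1^\top AX\Delta$. Hence

$$0\le\Gamma\le\tfrac94\lambda\|\Delta_S\|_1-\tfrac\lambda4\|\Delta_{S^c}\|_1+\tfrac\lambda2\varepsilon.$$

It follows that $\Gamma\le3\lambda\sqrt s\|\Delta\|_2$ and $\|\Delta\|_1\le12\sqrt s\|\Delta\|_2$. By (5), (8), (9) and the hypotheses on $\beta$ and $n$,

$$\frac1n\sum_t(|u|_t-|(Au)_t|)\ge\frac{\|u\|_1}n-\|Au\|_n\ge\Big(\frac1K-C\sqrt{1-\beta}-C\lambda\sqrt s\Big)\|\Delta\|_2\ge\frac{\|\Delta\|_2}{2K}.$$

Cauchy–Schwarz, (16) and (15) now give

$$\frac{\|\Delta\|_2^2}{4K^2}\le2J_\beta(\xi-u)\Gamma\le6\lambda\sqrt s\|\Delta\|_2\big(J_\beta(\xi)+3\lambda\sqrt s\|\Delta\|_2\big).$$

For $18\lambda^2s\le1/(8K^2)$ we obtain $\|\Delta\|_2\le48K^2\lambda\sqrt s\,J_\beta(\xi)$. □

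*Proof of Theorem 3.* We choose constants $c_0,C_1,C_2,C_0$ in this order, each depending only on $K$. Generic constants in Steps 0–3 do not depend on $C_1,C_2,C_0$. We write $o(1)$ for a quantity that is arbitrarily small when $C_0$ is large.

Put $R=C_2sL\sigma\Lambda$. By (11),

$$\lambda L^2R=o(1)\sigma,\qquad \varepsilon\le\lambda\sigma,\qquad \sigma\Lambda=o(1)2^L,\qquad 1/L=o(1). \tag{17}$$

In particular, $\|\theta\|_\infty\le C\sigma\Lambda$ implies $\|z\|_\infty\le2$. Write $\Delta=\theta-\theta^*$, $\rho=\|X\Delta\|_n$, $g^*=\nabla\ell(\theta^*)$ and $D_i^*=D_i(\theta^*)$. The triangle inequality gives

$$|D_i(\theta)-D_i(\theta')|\le K\|X(\theta-\theta')\|_n. \tag{18}$$

**Step 0: the good event.** Given $X$ and all $|\xi_k|$, the signs of the noise are independent and uniform. By Hoeffding's inequality, with probability at least $1-2\delta$, for all $i,j$,

$$|g_i^*|\le\tfrac\lambda4D_i^*,\qquad \Big|\frac1n\sum_kx_{ki}^2x_{kj}\xi_k\Big|\le K\lambda D_i^*. \tag{19}$$

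The bounded variables $x_{ki}^2\mathbf 1\{|\xi_k|\ge\sigma\}$ have mean at least $K^{-2}$. So $\min_iD_i^*\ge c\sigma$ with probability at least $1-\delta$.

Assume also that $\|\xi\|_n\le K\sigma$, so that $D_i^*\le C\sigma$, and that the event of Lemma 4 holds for $A=I$ and $h=\lceil\lambda^{-2}\rceil$. Then, for all $u$,

$$c\|u\|_2-C\lambda\|u\|_1\le\|Xu\|_n\le C\|u\|_2+C\lambda\|u\|_1. \tag{20}$$

Expanding the square and using (19) gives

$$D_i(\theta^*+u)^2\ge\tfrac12(D_i^*)^2-2K^2\lambda^2\|u\|_1^2+\frac1n\sum_kx_{ki}^2\langle x_k,u\rangle^2.$$

Together with (8), this yields

$$D_i(\theta^*+u)\ge c(\sigma+\|u\|_2)-C\lambda\|u\|_1. \tag{21}$$

The rest of the proof is deterministic.

**Step 1: the equilibrium.** For weights $a_i\in[\frac34D_i^*,\frac54D_i^*]$, let $\theta(a)$ minimize $\ell(\theta)+\lambda\sum_ia_i\int_0^{\theta_i}\psi^{-1}$. It is unique and continuous in $a$.

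Multiply the optimality condition by $\Delta$. By (19) and Lemma 1(c),

$$\rho^2=-\langle g^*,\Delta\rangle-\lambda\sum_ia_iz_i\Delta_i\le C\lambda\sigma(\|\Delta_S\|_1+\varepsilon)-c\lambda\sigma\|\Delta_{S^c}\|_1.$$

Hence $\|\Delta\|_1\le C(\sqrt s\|\Delta\|_2+\varepsilon)$, and (20) gives $\|\Delta\|_2\le C(\rho+\lambda\varepsilon)$. Substituting back, we find

$$\rho+\|\Delta\|_2\le C\lambda\sigma\sqrt s,\qquad\|\Delta\|_1\le C\lambda\sigma s. \tag{22}$$

By (18), the map $a\mapsto D(\theta(a))$ sends the box of weights into itself. Brouwer's theorem gives a fixed point $\hat D$. Then $\hat\theta=\theta(\hat D)$ is an equilibrium, and (i) follows. Put $\hat z=\psi^{-1}(\hat\theta)$.

**Step 2: a basin of attraction.** Put $u=\theta-\hat\theta$, $\hat\rho=\|Xu\|_n$ and

$$B=\sum_i\hat D_i\int_{\hat z_i}^{z_i}(\psi(\tau)-\hat\theta_i)\,d\tau,\qquad H=\sum_i\hat D_i(z_i-\hat z_i)u_i\ge B.$$

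We claim the following for a small $c_0\le\frac14$. If $\hat\rho\le2c_0\sigma$ and $\|u\|_1\le2R$ at a time $t_0$, then

$$\|u(t)\|_1\le CLR\,e^{-\lambda(t-t_0)/4}\qquad\text{for all }t\ge t_0. \tag{23}$$

At time $t_0$, (20) gives $\|u\|_2\le C\sigma$. So $\|z\|_\infty\le2$, and $B\le H<C'\sigma R$ for some $C'=C'(K)$. Consider the region where $\hat\rho\le4c_0\sigma$ and $B\le C'\sigma R$.

By Lemma 1(b), the $i$-th integral in $B$ is at least $u_i^2/[4L(|\hat\theta_i|+|u_i|+\varepsilon/d)]$. Cauchy–Schwarz gives $\|u\|_1^2\le CL(R+\|u\|_1)B/\sigma$. In the region, therefore,

$$\|u\|_1\le CLR,\qquad \|u\|_1^2\le CL^2RB/\sigma. \tag{24}$$

By (20) and (18), we also have $\|z\|_\infty\le2$ and $c\sigma\le D_i\le C\sigma$ there, if $c_0$ is small.

Let $u'_i=(1-\hat D_i/D_i)u_i$, so that $|u_i'|\le C\hat\rho|u_i|/\sigma$. Since $\nabla\ell(\theta)=\frac1nX^\top Xu-\lambda\hat D\hat z$,

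$$\dot B=-\hat\rho^2-\lambda H+\langle\nabla\ell(\theta),u'\rangle.$$

Using both sides of (20),

$$\langle\nabla\ell(\theta),u'\rangle\le\hat\rho\|Xu'\|_n+C\lambda\sigma\|u'\|_1\le C\hat\rho^3/\sigma+C\lambda\hat\rho\|u\|_1.$$

Fix $c_0$ so that the first term is at most $\hat\rho^2/4$. The second is at most $\hat\rho^2/4+C\lambda^2\|u\|_1^2$. By (24) and (17), $\lambda^2\|u\|_1^2\le o(1)\lambda B$. Thus, in the region,

$$\dot B\le-\tfrac12\hat\rho^2-\tfrac\lambda2B. \tag{25}$$

It remains to show that $\hat\rho$ cannot reach $4c_0\sigma$. The function $\Phi=\frac12\hat\rho^2+\lambda(H-B)$ has partial derivatives

$$\frac{\partial\Phi}{\partial\theta_i}=\partial_i\ell+\lambda\hat D_iz_i=-D_i\dot z_i+\lambda(\hat D_i-D_i)z_i.$$

Multiply by $\dot\theta_i=\psi'(z_i)\dot z_i$ and maximize over $\dot z_i$. By Lemma 1(b), (18) and (24),

$$\dot\Phi\le\sum_i\psi'(z_i)\frac{\lambda^2(\hat D_i-D_i)^2z_i^2}{4D_i}\le\frac{C\lambda^2L^2R}\sigma\,\hat\rho^2.$$

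By (25), $\int_{t_0}^t\hat\rho^2\le C\sigma R$. Hence

$$\hat\rho^2\le2\Phi\le4c_0^2\sigma^2+C\lambda\sigma R+C\lambda^2L^2R^2\le(4c_0^2+o(1))\sigma^2.$$

The trajectory therefore never leaves the region, and (24) and (25) give (23).

**Step 3: reaching the basin.** We first show that few coordinates can become large in a short time. Suppose that $\|\Delta\|_1\le R$ on $[0,t]$, where $t\le R/\sigma$. By (20) and (21), on this interval

$$c(\sigma+\|\Delta\|_2)\le D_i\le K\|e(\theta)\|_n\le C(\sigma+\rho)\le C(\sigma+\|\Delta\|_2). \tag{26}$$

In particular, the flow can be continued. For any index set $I$, duality and (20) give

$$\|\nabla_I\ell\|_2\le C(1+\lambda\sqrt{|I|})\,\|e(\theta)\|_n. \tag{27}$$

Take $I=\{i:|z_i(t)|>\frac12\}$. Integrating (10) gives

$$\tfrac14\sqrt{|I|}\le\|z_I(t)-e^{-\lambda t}z_I(0)\|_2\le Ct(1+\lambda\sqrt{|I|}).$$

Since $\lambda t=o(1)$, we get $\sqrt{|I|}\le Ct$. By Lemma 1(a) and (26),

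$$\|\Delta(t)\|_1\le(\sqrt s+Ct)\|\Delta(t)\|_2+\varepsilon\le C(\sqrt s+t)(\sigma+\rho(t)). \tag{28}$$

Initially, $\rho\le C\sigma\Lambda$ and $\|\Delta\|_1\le R/2$. Consider the levels $q=\sigma c_0^{-j}$ for $j=j_0,\dots,0$, where $j_0\ge0$ is minimal with $\sigma c_0^{-j_0}\ge\rho(0)$. All levels lie in $[\sigma,C\sigma\Lambda]$.

The stage at level $q$ starts with $\rho\le q$ and ends as soon as $\rho\le c_0q$. We prove by induction that it keeps $\|\Delta\|_1\le R/2$ and lasts at most

$$T=C_1sL\sigma\Lambda/q.$$

The earlier stages last at most $T$ in total, so only times $t\le2T$ occur. For large $C_1$ we have $\sqrt s\le T$. We choose $C_2$ large enough that $2qT\le R$.

*Energy bound.* Work as long as $\rho\le2q$ and $\|\Delta\|_1\le R$. Then $cq\le D_i\le Cq$, $\|\Delta\|_2\le Cq$ and $\|z\|_\infty\le2$. By (28) and Lemma 1(b),

$$\|\Delta\|_1\le CTq,\qquad \max_i\psi'(z_i)\le CL\sigma\Lambda,\qquad \sum_i\psi'(z_i)\le CLR. \tag{29}$$

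The first bound is at most $R/2$ when $C_2/C_1$ is large.

Let $E=\sum_i\psi'(z_i)\dot z_i^2$. Since $\partial_i\ell=-D_i(\dot z_i+\lambda z_i)$,

$$\dot\ell\le-cqE+C\lambda^2qLR.$$

Over a time $T$, the last term contributes at most $C\lambda^2LR^2=o(1)\sigma^2$. Moreover, $\ell=\ell(\theta^*)+\langle g^*,\Delta\rangle+\frac12\rho^2$, and $|\langle g^*,\Delta\rangle|\le C\lambda\sigma R=o(1)\sigma^2$. Integrating from the start of the stage gives

$$\rho^2\le2q^2,\qquad \int E\le Cq. \tag{30}$$

So the two conditions under which we work persist until the stage ends or has lasted for time $T$.

Suppose that it lasts for the full time $T$. An overline denotes the average over this time. We bound the average of

$$\rho^2=\langle\nabla\ell-g^*,\Delta\rangle\le Cq\|\nabla_S\ell\|_2+\sum_{i\notin S}|\theta_i\,\partial_i\ell|+o(1)\sigma^2. \tag{31}$$

*Coordinates in $S$.* Let $W=\sum_{i\in S}z_i\,\partial_i\ell$. By (27), $|W|\le C\sqrt s\,q$. Its derivative is

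$$\dot W=-\sum_{i\in S}\frac{(\partial_i\ell)^2}{D_i}-\lambda W+\frac1n\langle Xz_S,X\dot\theta\rangle.$$

By (20), $\|Xz_S\|_n\le C\sqrt s$. By (20), Cauchy–Schwarz and (29),

$$\|X\dot\theta\|_n^2\le C\Big(\max_i\psi'(z_i)+\lambda^2\sum_i\psi'(z_i)\Big)E\le CL\sigma\Lambda E.$$

Integrate $\dot W$, and use (30) and $\lambda T\le1$. This gives

$$\overline{\|\nabla_S\ell\|_2^2}\le Cq^2\Big(\frac{\sqrt s}T+\sqrt{\frac{sL\sigma\Lambda}{qT}}\Big)\le CC_1^{-1/2}q^2.$$

*Coordinates outside $S$.* We have $|\partial_i\ell|\le Cq(|\dot z_i|+\lambda)$. Also $|\dot z_i|\le2$, because $|\partial_i\ell|\le D_i$. Use Lemma 1(a) where $|z_i|\le\frac12$, and Lemma 1(b) with Cauchy–Schwarz elsewhere:

$$\sum_{i\notin S}|\theta_i\,\partial_i\ell|\le Cq\Big(\varepsilon+\lambda R+\sqrt{\|\Delta\|_1E/L}\Big).$$

By (29) and (30), the average of the right side is at most $Cq^2(o(1)+L^{-1/2})=o(1)q^2$.

Thus (31) gives $\overline{\rho^2}\le(CC_1^{-1/4}+o(1))q^2$. This is less than $c_0^2q^2$ for large $C_1$, which is a contradiction.

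The last stage ends at a time $t_0\le R/\sigma\le1/\lambda$, with $\rho\le c_0\sigma$. Up to that time $\|\Delta\|_1\le R$, so $\|u\|_1\le2R$ by (22). Also $\hat\rho(t_0)\le2c_0\sigma$ by (22). Step 2 applies, and (23) proves (ii).

**Step 4: the algorithm.** In this step $O(\cdot)$ may depend on the data, the network, $\beta_1$ and $\beta_2$, but not on $\eta$ or $t$. For $\beta_1\le\beta_2$, Cauchy–Schwarz gives $\|U_t\|_\infty\le(1-\beta_2)^{-1/2}$. So the iterates are bounded and move by $O(\eta)$ per step.

Let $b^{(1)}$ and $b^{(2)}$ be the matrices of Section 2.2 for $\beta_1$ and $\beta_2$. Replacing all past iterates by $z_t$, and extending the sums to the infinite past, changes $m_t$ and $v_t$ by $O(\eta+\beta_2^t)$.

Take a compact neighborhood of the flow trajectory and of $\hat z$ on which all $D_i>0$. There the positive factor $\psi'(z_{t,i})$ cancels, and

$$z_{t+n}=z_t-n\eta\big(V(z_t)+\lambda z_t\big)+O(\eta^2+\eta\beta_2^t),\qquad V_i=\frac1n\sum_{t'=1}^n\frac{\sum_kb^{(1)}_{t'k}x_{ki}e_k}{\big(\sum_kb^{(2)}_{t'k}x_{ki}^2e_k^2\big)^{1/2}}.$$

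We have $nb^{(2)}_{t'k}\in[\beta_2^n,\beta_2^{-n}]$. The matrix $b^{(1)}$ is doubly stochastic, and $\frac1n\sum_k|x_{ki}e_k|\le D_i$. Hence

$$|V_i-\partial_i\ell/D_i|\le\nu:=\beta_2^{-n}-1.$$

Fix a small $B_0>0$ such that $\{B\le2B_0\}$ lies in this neighborhood and in the region of Step 2. By (ii), the flow lies in $\{B\le B_0/2\}$ at some finite time greater than one. By Gronwall's inequality, the iterates reach $\{B\le B_0\}$ at a step $t\ge1/\eta$, provided that first $\nu$ and then $\eta$ are small.

From then on $\beta_2^t=O(\eta)$. While $B(z_t)\le B_0$, inequality (25) gives

$$B(z_{t+n})\le(1-n\eta\lambda/2)B(z_t)+C''\eta\nu+O(\eta^2),$$

where $C''$ does not depend on $\beta_2$ or $\eta$. For small $\nu$ and $\eta$ this preserves $B\le B_0$, and

$$\limsup_{t\to\infty}B(z_t)\le\frac{2C''\nu}{n\lambda}+O(\eta).$$

Let $\eta\to0$ and then $\beta_2\to1$, and use (24). This proves (iii). □

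*Proof of Theorem 4.* (i) Suppose $\|w_t\|_\infty\le\frac12$. Lemma 1 gives $\|\theta_t\|_1\le\varepsilon$, and

$$|g_{t,i}|\le\psi'(\tfrac12)\,G\le2LG\varepsilon/d\le\mu/2.$$

Step (2) replaces $w_{t,i}$ by a convex combination of $w_{t,i}$ and $-g_{t,i}/\mu$. Hence $\|w_{t+1}\|_\infty\le\frac12$.

(ii) The interpolant of least Euclidean norm has $\|\theta\|_2\le\|y\|_2\le2^L$. Its weights therefore lie in $[-2,2]^d$, and $\min F_\mu\le2\mu d$. At a global minimizer,

$$\|X\theta-y\|_n^2\le4\mu_0d=16LG\varepsilon.$$

The last claim follows from the triangle inequality. □
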